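# How Much Memory It Takes to Match the Good-Turing Estimator for the Missing Mass

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ohannessian and Dahleh showed that an estimator which ignores the sample cannot match the bias and concentration of the Good-Turing estimator on all distributions of accrual rate below one. Such an estimator is one with no memory. We determine how far their result extends to estimators that read the sample in order, keep a limited number of bits, and have free access to a random seed. On the distributions whose accrual function is $O(x^\rho)$, with $\rho$ known, one bit suffices when $1/2\le\rho<1$. When $0<\rho<1/2$, a single pass needs $\Theta(n^{1-2\rho})$ bits, and with any number of passes the product of bits and passes must be at least $n^{1-2\rho-o(1)}$. Each estimator that falls short of these bounds fails on one fixed, asymptotically Zipf distribution, at infinitely many sample sizes.**

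## I. INTRODUCTION

Let $X_1,X_2,\dots$ be independent draws from a distribution $\mathbb P=(p_1,p_2,\dots)$ on the positive integers.

**Definition.** The missing mass of the first $n$ draws and its mean are

$$M_n=\sum_i p_i\mathbf 1\{i\notin\{X_1,\dots,X_n\}\},\qquad \mu_n(\mathbb P)=\sum_i p_i(1-p_i)^n .$$

We ask how much an estimator of $M_n$ must remember about the sample, and how the answer depends on the tail of $\mathbb P$.

### A. Estimator Performance

We use the two criteria of Ohannessian and Dahleh [1].

**Definition.** An estimator $\hat M_n$ *concentrates above* $M_n$ if there are $a,b>0$ such that

$$\mathbb P\{\hat M_n<M_n-\epsilon\}\le a\exp(-b\epsilon^2n)\quad\text{for all }\epsilon>0\text{ and all }n.$$

It *matches the Good-Turing estimator* on $\mathbb P$ if, in addition, its bias $\mathbf E[\hat M_n]-\mathbf E[M_n]$ is $O(1/n)$. All constants may depend on $\mathbb P$.

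Since $|z|=z+2\max(-z,0)$, a matching estimator satisfies

$$\mathbf E|\hat M_n-M_n|=O(n^{-1/2}).\tag{1}$$

This is the only consequence of matching that our lower bounds use when $\rho<1/2$.

### B. The Good-Turing Estimator and Trivial Estimators

The Good-Turing estimator $G_n$ is the number of symbols seen exactly once, divided by $n$ [2]. Its mean is $\mu_{n-1}$, which lies within $1/n$ of $\mu_n$, and it concentrates above $M_n$ [3]. We will also use the inequality of McAllester and Ortiz [4]:

$$\mathbb P\{|M_n-\mu_n|\ge\epsilon\}\le2\exp(-\epsilon^2n).\tag{2}$$

In [1], $G_n$ is compared with *trivial* estimators, which depend on $n$ only. The comparison rests on the accrual function

$$F(x)=\sum_{p_i\le x}p_i$$

and the accrual rate $\lim_{x\to0}\log F(x)/\log x$. Above rate one, a trivial estimator matches $G_n$. Below rate one, every trivial estimator fails on some distribution. Later work sharpened the bounds on $\mu_n$ [5], on concentration [6], and on the minimax risk [7], with no restriction on memory.

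### C. Estimators with Limited Memory

**Definition.** An estimator uses $s=s_n$ *bits* and $r=r_n$ *passes* if it is computed as follows. A seed $\omega$ is drawn independently of the sample. The sequence $X_1,\dots,X_n$ is read $r$ times, in order. On reading $X_t$ in pass $j$, a state $W\in\{0,1\}^s$, initially zero, is replaced by $f_{n,j,t}(W,X_t,\omega)$. The output is $g_n(W,\omega)$.

The maps are arbitrary measurable functions, and the seed is not charged to the memory. A trivial estimator uses zero bits. The usual computation of $G_n$ keeps a record for every distinct symbol.

### D. Overview of Results

On the distributions with $F(x)=O(x^\rho)$, the least memory that matches $G_n$ in one pass is as follows.

| Exponent | Bits |
|---|---|
| $\rho\ge1$ | $0$ |
| $1/2\le\rho<1$ | $1$ |
| $0<\rho<1/2$ | $\Theta(n^{1-2\rho})$ |

Thus the impossibility result of [1] cannot be extended by even one bit in the second range, while in the third it extends to polynomial memory. The third line comes from a general trade-off: for $0<\rho<1$ and $(\log n)^2\le s=o(n^{1-\rho})$, the best one-pass error has order $n^{-\rho}/\sqrt s$. With several passes, the same exponent holds with $rs$ in place of $s$.

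The closest earlier lower bounds concern counting distinct elements to relative error $\delta$. This takes $\Omega(\delta^{-2})$ bits for adversarial streams [8], also with a constant number of passes [9], and for adversarial data in random order [10]. Frequencies of frequencies in adversarial streams are treated in [11]. Woodruff [12] proves the one-pass bound for independent uniform draws when the support size and the stream length both have order $\delta^{-2}$. There the required accuracy is that of the sampling noise. The accuracy in (1) is polynomially coarser than the sampling noise, so a party holding half of the sample can already separate the natural hypotheses. A direct reduction from two-party communication therefore does not apply.

Memory bounds for independent draws are also known for collision probability [13], and streaming entropy estimation is studied in [14]. For one-pass uniformity testing on $k$ symbols at distance $\gamma$, Diakonikolas, Gouleakis, Kane and Rao [15] show that samples times bits is $\Omega(k/\gamma^2)$. Their perturbation moves the missing mass by a relative amount $\gamma^2$, so this corresponds to the square root of our bound. Their stronger bound requires fewer than $k^{0.9}$ samples, whereas the symbols that matter here have expected counts of order one. To our knowledge, neither of our lower bounds was known.

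Section II builds the hard distributions. Sections III-A and III-B prove the lower bounds, Section III-C gives the upper bound, and Section III-D derives the table. Section IV concludes. Logarithms are natural, $D$ is relative entropy, and $I$ is mutual information.

## II. ACCRUAL CLASSES AND PERTURBED ZIPF LAWS

**Definition.** Let $\mathcal H_\rho$ be the class of distributions with $F(x)=O(x^\rho)$. Let $\mathcal Z_\rho\subset\mathcal H_\rho$ consist of those for which $F(x)/x^\rho$ has a finite positive limit as $x\to0$.

Members of $\mathcal Z_\rho$ have accrual rate $\rho$, and every distribution of larger accrual rate lies in $\mathcal H_\rho$. For $0<\rho<1$, the Zipf law $p_i\propto i^{-1/(1-\rho)}$ lies in $\mathcal Z_\rho$. Until Section III-D we fix $0<\rho<1$ and write $\alpha=1-\rho$. Let $K_n$ be the number of distinct symbols in the sample.

**Lemma 1.** *If $\mathbb P\in\mathcal H_\rho$, then $\mu_n=O(n^{-\rho})$, and both $M_n$ and $G_n$ have variance $O(n^{-1-\rho})$. Moreover, there is a constant $A$ with $\mathbb P\{K_n>An^\alpha\}\le\exp(-n^\alpha)$.*

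*Proof.* We have

$$\sum_ip_ie^{-tp_i}=\int_0^\infty tF(x)e^{-tx}dx=O(t^{-\rho}),\tag{3}$$

which bounds $\mu_n$. As $pe^{-tp/2}\le1/t$, also $\sum_ip_i^2e^{-tp_i}=O(t^{-1-\rho})$. The indicators in $M_n$ are negatively correlated, so $\operatorname{Var}M_n\le\sum_ip_i^2e^{-np_i}$.

Resampling one draw changes $G_n$ by at most $2/n$. It changes $G_n$ only if the old or the new value occurs at most once among the other draws. By the two estimates above, this has probability $O(n^{-\rho})$. The Efron–Stein inequality now bounds $\operatorname{Var}G_n$.

At most $F(2x)/x$ symbols have probability in $(x,2x]$. Summing over $x=2^j/n$ shows that $O(n^\alpha)$ symbols have probability above $1/n$. The number of draws from the other symbols is binomial with mean $nF(1/n)=O(n^\alpha)$, and Chernoff's bound completes the proof. □

Divide the alphabet into consecutive groups $\Gamma_1,\Gamma_2,\dots$ with $|\Gamma_\ell|=\ell$. Give each $i\in\Gamma_\ell$ the weight $w_i=\ell^{-2/\alpha}$. Comparison with an integral gives, as $x\to0$,

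$$\sum_{w_i\le x}w_i\sim\frac{\alpha}{2\rho}x^\rho,\qquad\sum_i\min(w_i,x)=O(x^\rho).\tag{4}$$

A *perturbation* is a sequence $\xi$ with values in $[0,2]$ and $\xi_1=1$. It is *finite* if $\xi_i=1$ for all large $i$. It defines the distribution

$$\mathbb P_\xi(i)=\frac{\xi_iw_i}{T(\xi)},\qquad T(\xi)=\sum_i\xi_iw_i .$$

Note that $1\le T(\xi)\le2\sum_iw_i<\infty$. At sample size $n$ we will perturb the block

$$B_n=\bigcup_{L\le\ell<2L}\Gamma_\ell,\qquad L=\lceil(8n)^{\alpha/2}\rceil .$$

It has $\Theta(n^\alpha)$ symbols. Their weights have order $1/n$ and are at most $1/(8n)$.

The next lemma turns testing problems at separate sample sizes into one hard distribution.

**Lemma 2.** *Fix an estimator, an infinite set $\mathcal N$ of sample sizes, and numbers $e_n$ with $e_nn^{(1+\rho)/2}\to\infty$ along $\mathcal N$. Suppose that for every finite perturbation $\xi$ and all large $n\in\mathcal N$ there are a number $\tau_n$ and random perturbations $\xi^0,\xi^1$, equal to $\xi$ outside $B_n$, such that:*

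*(a) $\mathbf E\sum_{i\in B_n}|\xi_i^b-1|=o(|B_n|)$ for $b=0,1$;*

*(b) with probability tending to one, $\mu_n(\mathbb P_{\xi^0})>\tau_n+e_n$ and $\mu_n(\mathbb P_{\xi^1})<\tau_n-e_n$;*

*(c) the laws of $\hat M_n$, averaged over $\xi^0$ and over $\xi^1$, are within $1/4$ in total variation.*

*Then some $\mathbb P\in\mathcal Z_\rho$ has $\mathbb P\{|\hat M_n-M_n|>e_n/2\}\ge1/5$ for infinitely many $n\in\mathcal N$.*

*Proof.* Fix a finite $\xi$ and $\gamma>0$. By (c), either $\hat M_n\le\tau_n$ has probability at least $3/8$ under the first mixture, or $\hat M_n>\tau_n$ has probability at least $3/8$ under the second. By (a) and (b), for large $n\in\mathcal N$ some realization $\xi'$ therefore satisfies $\sum_{i\in B_n}|\xi_i'-1|\le\gamma|B_n|$ and

$$\mathbb P_{\xi'}\{|\hat M_n-\mu_n(\mathbb P_{\xi'})|>e_n\}>1/4.\tag{5}$$

For fixed $n$, both $\mu_n$ and the law of the sample are continuous in the distribution, in total variation. Both inequalities in (5) are strict. Hence (5) survives all changes of $\xi'$ beyond a sufficiently large index.

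Start from the constant sequence $\mathbf 1$ and repeat this step with $\gamma=2^{-j}$ at stage $j$. Place each block beyond the earlier blocks and beyond the indices they require. The limit $\xi$ satisfies (5) for infinitely many $n\in\mathcal N$. Since $|B_n|$ is at most a constant times the first index in $B_n$, we also have $\sum_{i\le N}|\xi_i-1|=o(N)$.

To see that $\mathbb P_\xi\in\mathcal Z_\rho$, put $F_\xi(x)=\sum_{\xi_iw_i\le x}\xi_iw_i$. For $0<\epsilon<1$, the set $E=\{i:|\xi_i-1|>\epsilon\}$ has density zero. The sequence $\min(w_i,x)$ is nonincreasing and bounded by $x$, so summation by parts and (4) give $\sum_{i\in E}\min(w_i,x)=o(x^\rho)$. Consequently

$$(1-\epsilon)F_{\mathbf 1}\Big(\frac x{1+\epsilon}\Big)-o(x^\rho)\le F_\xi(x)\le(1+\epsilon)F_{\mathbf 1}\Big(\frac x{1-\epsilon}\Big)+o(x^\rho).$$

Thus $F_\xi\sim F_{\mathbf 1}$. The accrual function of $\mathbb P_\xi$ is $F_\xi(T(\xi)x)/T(\xi)$, so $\mathbb P_\xi\in\mathcal Z_\rho$.

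Finally, Lemma 1 and Chebyshev's inequality give $\mathbb P_\xi\{|M_n-\mu_n|>e_n/2\}\to0$ along $\mathcal N$. With (5), this proves the claim. □

## III. MEMORY DEPENDENCE

### A. One Pass

**Theorem 1.** *Let $0<\rho<1$. There is a constant $c>0$ with the following property. Suppose a one-pass estimator uses at most $s_n$ bits, where $s_n\to\infty$ and $s_n=o(n^{1-\rho})$ along an infinite set $\mathcal N$. Then some $\mathbb P\in\mathcal Z_\rho$ satisfies*

$$\mathbb P\Big\{|\hat M_n-M_n|>\frac{c\,n^{-\rho}}{\sqrt{s_n}}\Big\}\ge\frac15$$

*for infinitely many $n\in\mathcal N$.*

As in [15], we bound the information gained from each new draw. Our perturbation deletes a few symbols. The past then predicts the next draw only through the indicators of the unseen symbols. These indicators are bounded, which is why no logarithm is lost.

*Proof.* We verify the conditions of Lemma 2. Fix a finite $\xi$, and take $n\in\mathcal N$ so large that $\xi=1$ on $B_n$. Put

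$$d=\lfloor L/(8\sqrt s)\rfloor .$$

Then $d\to\infty$ and $d=o(L)$. Let $\xi^0=\xi$. To obtain $\xi^1$, choose independently in each group $\Gamma_\ell\subset B_n$ a uniformly random set of $d$ symbols. Give these the multiplier $0$, and give the rest of the group the multiplier $\ell/(\ell-d)$. Every group keeps its mass. The sum in (a) equals $2dL=o(|B_n|)$.

Let $\pi_\ell$ be the $\mathbb P_\xi$-probability of a symbol in $\Gamma_\ell$. Then $c_1/n\le\pi_\ell\le1/(8n)$, where $c_1$ depends only on $\rho$. The perturbation lowers the contribution of $\Gamma_\ell$ to $\mu_n$ by

$$\ell\pi_\ell\Big[(1-\pi_\ell)^n-\Big(1-\frac{\ell\pi_\ell}{\ell-d}\Big)^n\Big]\ge\tfrac34n\pi_\ell^2d,$$

by the mean value theorem. Summing over the $L$ groups gives (b) with $e_n=2cn^{-\rho}/\sqrt s$, where $c$ depends only on $\rho$.

For (c), fix the seed and let $W_t$ be the state after $t$ draws. Below, $P$ and $\mathbf E$ refer to the mixture over $\xi^1$. Let $\Delta_t$ be the relative entropy of the law of $W_t$ under $P$ with respect to its law under $\mathbb P_\xi$.

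Fix $t$. Let $V_\ell$ be the set of symbols of $\Gamma_\ell$ absent from $X_1,\dots,X_{t-1}$. Write $u_\ell=|V_\ell|$ and $u=(u_\ell)_{L\le\ell<2L}$. Under $\mathbb P_\xi$, the draw $X_t$ is independent of $W_{t-1}$. Data processing, the chain rule and convexity therefore give

$$\Delta_t\le\Delta_{t-1}+\mathbf E\,D\big(P_{X_t\mid W_{t-1},u}\,\big\|\,\mathbb P_\xi\big).\tag{6}$$

Given $X_1,\dots,X_{t-1}$, the deleted set in $\Gamma_\ell$ is a uniform $d$-subset of $V_\ell$, because all such subsets have the same likelihood. For $i\in\Gamma_\ell$ put $Y_i=\mathbf 1\{i\in V_\ell\}-u_\ell/\ell$. Then

$$\begin{aligned}P\{X_t=i\mid X_1,\dots,X_{t-1}\}&=\frac{\ell\pi_\ell}{\ell-d}\Big(1-\frac{d\,\mathbf 1\{i\in V_\ell\}}{u_\ell}\Big)\\&=\pi_\ell\Big(1-\frac{d\ell}{(\ell-d)u_\ell}Y_i\Big).\end{aligned}\tag{7}$$

Outside $B_n$, this conditional law agrees with $\mathbb P_\xi$.

Call $u$ *typical* if $u_\ell\ge\ell/2$ for every $\ell$. In that case the coefficient of $Y_i$ inside the last parentheses is at most $4d/L$ in absolute value. Put $v=\mathbf E[Y\mid W_{t-1},u]$. Bounding relative entropy by $\chi^2$-divergence, we get for typical $u$

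$$D\big(P_{X_t\mid W_{t-1},u}\,\big\|\,\mathbb P_\xi\big)\le\frac{2d^2}{nL^2}\|v\|_2^2.\tag{8}$$

We bound $v$ by the argument of the level-1 inequality [16, Ch. 5]. Given $u$, the sets $V_\ell$ are independent and uniform among sets of their sizes, by symmetry. Their indicators are thus negatively associated [17]. In particular, for coefficients of one sign, the moment generating function of a linear form is at most what it would be under independence. Split a vector $z$ into its positive and negative parts, and apply Cauchy–Schwarz and Hoeffding's lemma. This gives

$$\mathbf E[e^{\langle z,Y\rangle}\mid u]\le e^{\|z\|_2^2/4}.$$

For a value $w$ of the state, take $z=2v$, where $v=\mathbf E[Y\mid W_{t-1}=w,u]$. By Jensen's inequality,

$$2\|v\|_2^2\le\log\mathbf E[e^{\langle z,Y\rangle}\mid W_{t-1}=w,u]\le\|v\|_2^2+\log\frac1{P\{W_{t-1}=w\mid u\}}.$$

Averaging over $w$ yields $\mathbf E[\|v\|_2^2\mid u]\le s\log2\le s$.

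For atypical $u$, the divergence in (6) is at most $\log2$, since the probability in (7) is at most $2\pi_\ell$. The number of draws in $\Gamma_\ell$ is binomial with mean at most $\ell/8$. By Chernoff's bound, $u$ is atypical with probability at most $L(e/4)^{L/2}$. Summing (6) over $t$ and using (8),

$$\Delta_n\le\frac{2d^2s}{L^2}+nL(e/4)^{L/2}\le\frac1{32}+o(1),$$

uniformly in the seed. Pinsker's inequality gives (c). □

### B. Several Passes

With a second pass, the state already depends on the draw about to be read, and (6) fails. We turn instead to a two-party inequality.

The following lemma is a variant of the interactive data processing inequality of Hadar, Liu, Polyanskiy and Shayevitz [18], which builds on [19]. Its first step is the contraction argument for locally private channels [20]. We include a proof of the form we need.

**Lemma 3.** *Let $(A_i,B_i)$, $1\le i\le k$, be independent pairs of discrete random variables. Suppose each pair has a density with values in $[1-\delta,1+\delta]$ with respect to some product distribution, where $\delta\le1/10$. Two parties holding $A=(A_i)$ and $B=(B_i)$ run a deterministic protocol whose transcript $\Pi$ has $\kappa$ bits. Let $\bar P$ be the law under which $A$ and $B$ are independent with the same marginals. Then*

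$$D(P_\Pi\|\bar P_\Pi)\le20\delta^2\kappa .$$

*Proof.* First let $k=1$, and allow private randomness. Condition on a partial transcript. The law of $(A,B)$ is then proportional to $f(a)g(b)h(a,b)$, where $h$ is the given density and $g$ is a probability mass function. Hence

$$\frac{1-\delta}{1+\delta}\,g(b)\le P(b\mid a)\le\frac{1+\delta}{1-\delta}\,g(b).$$

If two laws of $A$ are at total variation distance $\theta$, this channel maps them to laws whose $\chi^2$-divergence is at most

$$\Big(\frac{4\delta}{1-\delta^2}\Big)^2\frac{1+\delta}{1-\delta}\,\theta^2\le20\delta^2\theta^2.$$

By Pinsker's inequality, the channel contracts relative entropy by the factor $10\delta^2$.

Suppose the holder of $A$ sends the next message $U$. Then $U-A-B$ is a Markov chain, so

$$I(U;B)\le10\delta^2I(U;A)=10\delta^2\big[I(U;B)+I(U;A\mid B)\big].$$

It follows that $I(A;B)-I(A;B\mid U)=I(U;B)\le12\delta^2I(U;A\mid B)$. The same holds with the parties exchanged. Summing over messages gives

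$$I(A;B)-I(A;B\mid\Pi)\le12\delta^2\big[I(A;\Pi\mid B)+I(B;\Pi\mid A)\big].\tag{9}$$

For general $k$, put $R_i=(A_{<i},B_{>i})$. Given $R_i$, the variables $A_{>i}$ and $B_{<i}$ are independent of each other and of $(A_i,B_i)$. They act as private randomness, so (9) applies to $(A_i,B_i)$ given $R_i$. The chain rule gives

$$I(A;B)=\sum_iI(A_i;B_i\mid R_i),\qquad I(A;B\mid\Pi)\ge\sum_iI(A_i;B_i\mid\Pi,R_i).$$

Since $B_{<i}$ is independent of $A_i$ given $(B_i,R_i)$, it also gives

$$\sum_iI(A_i;\Pi\mid B_i,R_i)\le\sum_iI(A_i;\Pi\mid A_{<i},B)=I(A;\Pi\mid B).$$

The symmetric inequality holds for the $B_i$. Thus (9) holds for every $k$, and its right side is at most $24\delta^2\kappa\log2$.

Finally, $\bar P_{AB\mid\Pi}$ is a product law. Therefore

$$I(A;B)=D(P_\Pi\|\bar P_\Pi)+\mathbf E\,D(P_{AB\mid\Pi}\|\bar P_{AB\mid\Pi})\ge D(P_\Pi\|\bar P_\Pi)+I(A;B\mid\Pi).$$

Together with (9), this proves the lemma. □

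**Theorem 2.** *Let $0<\rho<1$, $0<\sigma<1-\rho$ and $\eta>0$. Suppose an estimator uses $r_n$ passes and $s_n$ bits, with $r_ns_n\le n^\sigma$ for infinitely many $n$. Then some $\mathbb P\in\mathcal Z_\rho$ satisfies*

$$\mathbb P\{|\hat M_n-M_n|>n^{-\rho-\sigma/2-\eta}\}\ge1/5$$

*for infinitely many $n$.*

We cut the stream into short pieces. Moment matching, as used in [21] and [22], ensures that the pieces carry almost no evidence individually. The evidence then lies in the dependence between pieces, and Lemma 3 shows that a small memory cannot detect it.

*Proof.* We may assume $s_n\ge1$. Decreasing $\eta$ strengthens the claim, so assume also $\sigma/2+\eta<\alpha/2$. Set

$$\delta=n^{-\sigma/2-\eta/2},\qquad m=\lceil n^{\eta/4}\rceil,\qquad J=1+\lceil4/\eta\rceil,\qquad e_n=2n^{-\rho-\sigma/2-\eta}.$$

Then $e_nn^{(1+\rho)/2}\to\infty$. We verify the conditions of Lemma 2 along the $n$ with $r_ns_n\le n^\sigma$.

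*The perturbations.* Let $\nu_0$ and $\nu_1$ be the laws of $Z/J$, where $Z$ is $\mathrm{Bin}(J,1/2)$ conditioned to be odd and even, respectively. The signed measure $\nu=\nu_0-\nu_1$ is a multiple of a $J$th finite difference, so it annihilates polynomials of degree below $J$. Also, $\int e^{-\lambda x}d\nu=-2^{1-J}(1-e^{-\lambda/J})^J$. Differentiating gives

$$\int xe^{-\lambda x}d\nu(x)=2^{1-J}e^{-\lambda/J}(1-e^{-\lambda/J})^{J-1}.\tag{10}$$

Independently for $i\in B_n$, let $\xi_i^b$ equal $1$ with probability $1-\delta$, and draw it from $\nu_b$ otherwise. Condition (a) holds because $\delta\to0$. Write $k=|B_n|$.

*Separation.* For $T\ge1$ define

$$\psi(\xi,T)=\sum_i\frac{\xi_iw_i}T\exp\Big(-\frac{n\xi_iw_i}T\Big).$$

Its derivative in $T$ is bounded uniformly in $\xi$ and $n$. Since $0\le e^{-np}-(1-p)^n\le np^2e^{-np}\le1/n$, the number $\psi(\xi,T(\xi))$ is within $1/n$ of $\mu_n(\mathbb P_\xi)$.

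As $J\ge2$, the variables $T(\xi^0)$ and $T(\xi^1)$ have the same mean $\bar T$. Each of $T(\xi^b)$ and $\psi(\xi^b,\bar T)$ is a constant plus $k$ independent terms in $[0,1/n]$. Hence

$$\mathbf E\big|\mu_n(\mathbb P_{\xi^b})-\mathbf E\,\psi(\xi^b,\bar T)\big|=O(\sqrt k/n)=o(e_n).$$

For $i\in B_n$, the numbers $nw_i/\bar T$ lie in a fixed compact subset of $(0,\infty)$. By (10), the mean of $\psi(\xi^0,\bar T)$ exceeds that of $\psi(\xi^1,\bar T)$ by at least a constant times $\delta k/n$. Since $e_n=o(\delta k/n)$, condition (b) holds with $\tau_n$ midway between these means.

*Poisson arrivals.* Given $\xi^b$, let each symbol $i$ arrive according to an independent Poisson process of rate $\xi_i^bw_i$. The successive labels are independent draws from $\mathbb P_{\xi^b}$. Run the estimator on the first $n$ arrivals in $[0,2n]$, and output zero if there are fewer. The total rate is at least one, so this changes the law of the output by $o(1)$ in total variation.

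Cut $[0,2n]$ into $m$ equal intervals. For $i\in B_n$, let $N_{ia}$ count the arrivals of $i$ in interval $a$. The rows of this array are independent. Given $\xi_i^b$, the entries of row $i$ are independent Poisson variables of mean $\lambda_i\xi_i^b$, where

$$\lambda_i=2nw_i/m\le1/(4m).$$

The remaining randomness consists of the seed, the arrivals outside $B_n$, and a sequence of uniform arrival times for each pair $(i,a)$. It is independent of the array and has the same law for both $b$, so we fix it. The output is now a function of the array.

Let $H_a^b$ be the law of the array after each of its first $a$ columns has been replaced by an independent copy. Thus $H_0^b$ is the true law, and under $H_{m-1}^b$ all entries are independent.

*Independent pieces carry no evidence.* Let $\varphi_\lambda$ be the Poisson mass function of mean $\lambda$. We have

$$\sum_j\frac{\varphi_{\lambda x}(j)\varphi_{\lambda y}(j)}{\varphi_\lambda(j)}=e^{\lambda(1-x)(1-y)}.$$

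Both laws of $N_{ia}$ dominate $(1-\delta)\varphi_{\lambda_i}$. For large $n$, their $\chi^2$-divergence is therefore at most

$$\frac{\delta^2}{1-\delta}\sum_{j\ge J}\frac{\lambda_i^j}{j!}\Big(\int(1-x)^jd\nu\Big)^2\le m^{-J}.$$

It follows that

$$D(H_{m-1}^0\|H_{m-1}^1)\le km^{1-J}\le k/n\to0.\tag{11}$$

*The dependence cannot be detected.* Compare $H_{a-1}^b$ with $H_a^b$, where $1\le a<m$. Under both laws, the first $a-1$ columns have the same distribution and are independent of the rest, so we fix them. Give column $a$ to one party and the later columns to the other. Under $H_a^b$ the two inputs are independent, with the same marginals as under $H_{a-1}^b$.

Under $H_{a-1}^b$, the part of row $i$ that the parties hold has density

$$1-\delta+\delta\int x^{N_{ia}+\dots+N_{im}}\,e^{(m-a+1)\lambda_i(1-x)}\,d\nu_b(x)$$

with respect to independent $\mathrm{Poisson}(\lambda_i)$ entries, where $0^0=1$. The integrand lies in $[0,e^{1/4}]$, so the density lies in $[1-\delta,1+\delta]$.

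In each pass, the first party runs the estimator through intervals $1,\dots,a$, and the second runs it through the rest. Each then sends the state and the number of draws read so far in that pass, which is at most $n$. The transcript determines the output and has

$$2r\big(s+\lceil\log_2(n+1)\rceil\big)=O(n^\sigma\log n)$$

bits. By Lemma 3 and Pinsker's inequality, the output laws under $H_{a-1}^b$ and $H_a^b$ are within $O(n^{-\eta/2}\sqrt{\log n})$ in total variation. The sum over $a$ and $b$ is $O(n^{-\eta/4}\sqrt{\log n})=o(1)$. With (11), this proves (c). □

### C. A Sketch of $G_n$

Use the seed to choose $s$ independent random sets, each containing every symbol independently with probability $q$. For each set, keep a counter that records whether it has received zero, one, or at least two draws. Let $N_0$ and $N_1$ be the numbers of counters at zero and at one, and define

$$S_n=\frac{1-q}{nq}\cdot\frac{N_1}{N_0+1}.$$

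This takes $2s$ bits in one pass. With $r$ passes the counters can be handled in batches, using $2\lceil s/r\rceil+O(\log(s+1))$ bits. Estimating singletons from hashed counters is an established idea [23], [24]. What we need to check is that this version meets the bias and concentration criteria.

**Theorem 3.** *Let $0<\rho<1$ and $q=n^{-(1-\rho)}$, and suppose $(\log n)^2\le s\le n^{1-\rho}$ for large $n$. On every $\mathbb P\in\mathcal H_\rho$, the estimator $S_n$ has bias $O(1/n)$ and*

$$\mathbf E|S_n-M_n|=O(n^{-\rho}/\sqrt s).$$

*If also $s\ge n^{1-2\rho}$, then $S_n$ concentrates above $M_n$.*

*Proof.* Given the sample, the counters are independent. They equal zero and one with probabilities

$$P_0=(1-q)^{K_n},\qquad P_1=nG_n\,q(1-q)^{K_n-1}.$$

Thus $G_n=\frac{1-q}{nq}\cdot\frac{P_1}{P_0}$. The conditional mean of $N_1/(N_0+1)$ is

$$sP_1\,\mathbf E\Big[\frac1{1+\mathrm{Bin}(s-1,P_0)}\Big]=\frac{P_1}{P_0}\big(1-(1-P_0)^s\big),$$

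and so

$$\mathbf E[S_n\mid X_1,\dots,X_n]=G_n\big(1-(1-P_0)^s\big).\tag{12}$$

By Lemma 1, for large $n$ we have $P_0\ge c_0=e^{-2A}$ except with probability $\exp(-n^\alpha)$. Hence $|\mathbf E S_n-\mathbf E G_n|\le e^{-c_0s}+\exp(-n^\alpha)$, which proves the bias claim.

Suppose $P_0\ge c_0$, and $N_0/s$ and $N_1/s$ are within $t$ of $P_0$ and $P_1$, where $1/s\le t\le c_0/2$. Then $|S_n-G_n|\le Cn^{-\rho}t$ for a constant $C$. Hoeffding's inequality gives

$$\mathbb P\{|S_n-G_n|>Cn^{-\rho}t\}\le5e^{-2st^2},\qquad0<t\le c_0/2.\tag{13}$$

For $t<1/s$ the bound is trivial. Integrating (13), and using $|S_n-G_n|\le n$ beyond its range, gives $\mathbf E|S_n-G_n|=O(n^{-\rho}/\sqrt s)$. Lemma 1 gives $\mathbf E|G_n-M_n|=O(n^{-(1+\rho)/2})$, which is of no larger order.

It remains to prove concentration. If $\epsilon\ge2\mu_n$, then by (2) *every* nonnegative estimator satisfies

$$\mathbb P\{\hat M_n<M_n-\epsilon\}\le\mathbb P\{M_n-\mu_n>\epsilon/2\}\le2e^{-\epsilon^2n/4}.\tag{14}$$

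If $\epsilon<2\mu_n=O(n^{-\rho})$, apply (13) with $t=c'\epsilon n^\rho$ for a small constant $c'$. As $s\ge n^{1-2\rho}$, this gives

$$\mathbb P\{|S_n-G_n|>\epsilon/2\}\le5\exp(-2c'^2\epsilon^2n).$$

The claim follows because $G_n$ concentrates above $M_n$. Finitely many small $n$ are absorbed in the constant $a$. □

### D. Matching the Performance of $G_n$

**Corollary 1.** *The least memory with which a one-pass estimator can match the Good-Turing estimator on all of $\mathcal H_\rho$ is zero bits if $\rho\ge1$, one bit if $1/2\le\rho<1$, and $\Theta(n^{1-2\rho})$ bits if $0<\rho<1/2$. In the last case, the lower bound holds already on $\mathcal Z_\rho$, and an estimator with any number of passes must have $r_ns_n\ge n^{1-2\rho-o(1)}$.*

*Proof.* Formula (3) holds for all $\rho>0$. If $\rho\ge1/2$, then $\epsilon^2n$ is bounded in the range $\epsilon<2\mu_n$. By (14), every nonnegative estimator then concentrates above $M_n$, and only the bias matters. For $\rho\ge1$, the trivial estimator $1/n$ of [1] has bias $O(1/n)$.

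For $\rho<1$, zero bits do not suffice, by the reasoning of [1]. The mean of such an estimator does not depend on $\mathbb P$. But $\mu_n=0$ for a point mass, while $\mu_n\ge(1-1/n)^nF(1/n)=\Omega(n^{-\rho})$ on $\mathcal Z_\rho$.

For the one-bit estimator, choose one random set with inclusion probability $q=n^{-2}$. During the first $n-1$ steps, let the bit record whether the set has been hit. At the last step, set the bit to one exactly when $X_n$ is the first hit. Output $n^2$ times the bit. The mean of this output is

$$\mathbf E\big[\mathbf 1\{X_n\notin\{X_1,\dots,X_{n-1}\}\}\,(1-q)^{K_{n-1}}\big],$$

which is within $1/n$ of $\mu_{n-1}$. The bias is therefore $O(1/n)$.

Now let $\rho<1/2$. Theorem 3 gives the upper bound. If $s_n=o(n^{1-2\rho})$ along a subsequence, Theorem 1 applied with $\max(s_n,\log n)$ contradicts (1). If $r_ns_n\le n^\sigma$ infinitely often for some $0<\sigma<1-2\rho$, Theorem 2 with small $\eta$ contradicts (1). □

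The guarantee (1) understates how well $G_n$ does on $\mathcal H_\rho$, where its mean absolute error is $O(n^{-(1+\rho)/2})$ by Lemma 1. Keeping this accuracy is expensive at every exponent.

**Corollary 2.** *Let $0<\rho<1$. To have $\mathbf E|\hat M_n-M_n|=O(n^{-(1+\rho)/2})$ on every $\mathbb P\in\mathcal Z_\rho$, a memory of order $n^{1-\rho}$ bits is necessary and sufficient in one pass. With any number of passes, $r_ns_n\ge n^{1-\rho-o(1)}$ is necessary.*

*Proof.* For sufficiency, take $s=\lfloor n^{1-\rho}\rfloor$ in Theorem 3. For necessity, repeat the last paragraph of the preceding proof with $1-\rho$ in place of $1-2\rho$, and with the assumed error bound in place of (1). □

### E. Remarks

The one-bit estimator takes a very large value with small probability, which the one-sided criterion of [1] permits. The threshold $1/2$ does not depend on this. For $1/2<\rho<1$, use $S_n$ with $q=n^{-1/2}$ and the constant number $s=\lceil(1-\rho)/(\rho-1/2)\rceil$ of counters. Since $1-P_0\le qK_n$, formula (12) and Lemma 1 bound its bias by

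$$O(1/n)+O\big(n^{-\rho-s(\rho-1/2)}\big)=O(1/n).$$

Also $0\le S_n\le s/\sqrt n$, so $S_n>M_n+\epsilon$ is possible only when $\epsilon^2n<s^2$. Thus a bounded memory gives concentration on both sides.

Letting $\rho\to0$ in Corollary 1 shows that an estimator which matches $G_n$ on every distribution must have $r_ns_n\ge n^{1-o(1)}$.

The free seed strengthens the lower bounds. The upper bounds use it as an ideal hash function, and we have not accounted for the cost of storing it. We also leave open whether the factor $n^{o(1)}$ is needed when there are several passes.

## IV. CONCLUSION

Measured by memory, the distributions on which trivial estimators fail divide into two classes. Between accrual rates $1/2$ and $1$, a bounded memory reproduces the bias and concentration guarantees of the Good-Turing estimator. Below $1/2$, the cost grows with exponent $1-2\rho$. Extra passes reduce it by no more than their number, up to a factor $n^{o(1)}$.

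The boundary between the two classes is the inverse-square law. Word frequencies are usually modeled by Zipf exponents close to one, which correspond to $\rho$ close to zero. On such tails, an estimator that makes few passes and performs as well as $G_n$ needs a memory that grows almost linearly with the sample.
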